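# On-line Learning with Few Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the signals in a repeated game depend only on the opponent's action, the Partial Observation Bayes Envelope (POBE) is attainable. We ask how many signals are needed when the signalling structure can be designed and the target is the ordinary Bayes envelope. We answer this for source routing over $m$ links that fail arbitrarily. With $\rho m$ bits per packet, the least average regret after $T$ packets is $T^{-\alpha(\rho)+o(1)}$, for $T$ superpolynomial and subexponential in $m$. We determine $\alpha$ exactly in terms of the capacity of the Z-channel. It equals $1/2$ if and only if $\rho\ge\log_2(5/4)$. For a general budget of $k$ bits, the POBE can be brought within $\epsilon$ of the Bayes envelope once $k$ is of order $\sqrt{m\log(1/\epsilon)}$. Above this threshold, the time needed for regret $\epsilon$ satisfies $\log T=\Theta(\log m+(m/k)\log(1/\epsilon))$.

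## 1 Introduction

A player who sees only signals of her opponent's actions must in general settle for less than the best reward in hindsight. Mannor and Shimkin [1] call the appropriate substitute the POBE, and give a strategy that attains it when the opponent alone determines the signals. Their example is a router that uses one bit to hint which of three links is working. In such an example the signalling structure is chosen by an engineer. This raises the question of how it should be chosen, and how many bits are needed before the sender does nearly as well as if she saw the whole network.

Consider a network with $m$ links, any subset of which may be down. A packet arrives if every link of its route is up. Describing the state takes $m$ bits. Suppose instead that the router treats the links independently, according to the following table.

| | Reported | Not reported |
|---|---|---|
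| Link up | $0$ | $1$ |
| Link down | $1/2$ | $1/2$ |

If $y$ links of a route are reported, then $(-1)^y$ has expectation $1$ when the route works and $0$ otherwise. The sender thus has a bounded unbiased estimate of every reward, and learns as fast as under perfect monitoring. The table is a Z-channel of capacity $\log_2(5/4)$, so the report can be compressed to about $0.322m$ bits. We will show that no encoding of the state achieves this speed with fewer bits per link, and we will find the best regret exponent for every smaller number of bits per link.

For a given signalling structure much is known. Attainability of the POBE is due to Rustichini [2], and rates were obtained in [3, 4]. These rates concern the POBE of one fixed game, with constants that depend on the game. The work closest to ours is on population recovery, where a distribution on binary strings is estimated from samples in which each coordinate survives with probability $\mu$ [5, 6]. For this channel, Polyanskiy, Suresh and Wu [7] found the error exponent $\min\{1/2,\mu/(2-2\mu)\}$; see also [8]. Flammia and O'Donnell [9] observed that the same estimators work for the Z-channel. The lower bounds of [7, 8] apply to specific channels that act coordinate by coordinate.

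For arbitrary $k$-bit messages, Dagan and Feldman [10] prove lower bounds for learning linear separators by simulating the messages with statistical queries. That method bounds $k+\log T$, which in our problem can be as small as $O(\sqrt m)$ at constant accuracy. The scale $\sqrt m$ is familiar from the approximate rank of set disjointness [11, 12, 13], and the threshold in our Theorem 2 is essentially a game version of those results. Trade-offs between the degree and the weight of approximating polynomials appear in [14].

This paper supplies lower bounds on the horizon that hold for all routers and match the upper bounds. They give the exact exponent when $k$ is proportional to $m$ (Theorem 1), and the order of $\log T$ down to the threshold (Theorem 2). The main tool is a sharp contraction inequality for product measures with a complex failure probability. Our results concern information only, and we make no claim of computational efficiency.

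## 2 The Model

A network is a directed multigraph with $m$ links, a source and a destination. At each stage the sender, P1, chooses a route $a\in\mathcal A$. This is a simple path from source to destination, viewed as a set of links. Simultaneously P2 chooses the set $b$ of links that are down. The reward is $r(a,b)=1_{\{a\cap b=\emptyset\}}$, extended linearly to measures.

A signal $s$ is then drawn with probability $H(s|b)$. We call $H$ a *$k$-bit router* if it uses at most $2^k$ signals, and write $Hq$ for the signal distribution when $b$ has distribution $q$. P1 knows the network and $H$. She observes the signals but not the rewards. P2 may use the entire past.

Let $\hat r_T$ be the average reward and $q_T$ the empirical distribution of P2's actions by time $T$. The Bayes envelope and the POBE are
$$r^*_{BE}(q)=\max_a r(a,q),\qquad r^*(q)=\max_p\ \min_{q':\,Hq'=Hq}r(p,q'),$$
where $p$ ranges over mixed actions. A silent router makes the POBE trivial to attain, so routers must be compared against $r^*_{BE}$.

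**Definition 1.** *The* gap *and the* regret *with $k$ bits are*
$$\Gamma(m,k)=\max_{\text{network}}\ \inf_H\ \max_q\ [r^*_{BE}(q)-r^*(q)],$$
$$R(m,k,T)=\max_{\text{network}}\ \inf_{H,\ \mathrm{P1}}\ \sup_{\mathrm{P2}}\ \mathbf E[r^*_{BE}(q_T)-\hat r_T].$$
*Here $H$ ranges over $k$-bit routers, and P1 and P2 range over strategies. The least $T$ with $R(m,k,T)\le\epsilon$ is denoted by $T^*(m,k,\epsilon)$, and is $\infty$ if there is none.*

For a polynomial $f=\sum_j f_jz^j$, let $\|f\|=\sum_j|f_j|$. Given $0<\mu\le1/2$, we write
$$\kappa=\frac{\mu}{1-\mu},\qquad (\Phi f)(z)=f(1-\mu+\mu z).$$
Averages $\mathbf E$ over finite sets are uniform unless a distribution is specified, and $0/0=0$.

## 3 A Fixed Number of Bits per Link

The Z-channel with parameter $\mu$ reports a down link with probability $\mu$, and never reports an up link. Its capacity is the maximum over $\beta$ of $h_2(\beta\mu)-\beta h_2(\mu)$, where $h_2$ is the binary entropy in bits. With $\omega=(1-\mu)^{(1-\mu)/\mu}$, the capacity and the maximizer are
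$$C(\mu)=\log_2(1+\mu\omega),\qquad \beta=\frac{\omega}{1+\mu\omega}.\tag{1}$$
The function $C$ increases continuously from $0$ to $C(1/2)=\log_2(5/4)$ on $(0,1/2]$. Bernoulli's inequality gives $1/\omega=(1+\kappa)^{1/\kappa}\ge2$, so $\beta<1/2$.

Define
$$\alpha(\rho)=\begin{cases}\dfrac{\mu}{2(1-\mu)},\ \text{ where } C(\mu)=\rho, & 0<\rho<\log_2(5/4),\\[2mm] 1/2, & \rho\ge\log_2(5/4).\end{cases}$$

**Theorem 1.** *For all $\rho,\eta>0$ there is $\gamma>0$ such that, for all large $m$ and all $m\le T\le e^{\gamma m}$,*
$$T^{-\alpha(\rho)-\eta}\ \le\ R(m,\rho m,T)\ \le\ 13\,(m/T)^{\alpha(\rho)-\eta}.$$
*If $\rho>\log_2(5/4)$, then $R(m,\rho m,T)=\Theta(\sqrt{m/T})$ in this range.*

In particular, $R=T^{-\alpha(\rho)+o(1)}$ when $\log m=o(\log T)$ and $\log T=o(m)$. Section 3.1 proves the upper bounds and Section 3.2 the lower bounds. Section 3.3 gives numerical values.

### 3.1 Reporting failures at random

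Let $Z(y|b)$ be the distribution of the subset $y\subseteq b$ that retains each element independently with probability $\mu$. We combine the estimator of [6, 7] with a random codebook, in the manner of [15].

**Proposition 1.** *Let $0<\mu\le1/2$, $0<\epsilon<1/2$ and $\delta=\epsilon^{1/\kappa}$. Suppose that a positive distribution $Q$ and a number $M\ge1$ satisfy*
$$Z\big(\{y: Z(y|b)>MQ(y)\}\,\big|\,b\big)\le\delta\quad\text{for every } b.\tag{2}$$
*Then every network has a router with $K=\lceil16mM/\delta^2\rceil$ signals whose gap is at most $10\epsilon$. With this router, P1 can secure regret at most $13\epsilon$ for every horizon $T\ge m/\delta^2$.*

*Proof.* Put $W=\epsilon/\delta$. We first find $g:\{0,\dots,m\}\to[-W,W]$ with
$$|\mathbf E\,g(\mathrm{Bin}(j,\mu))-1_{\{j=0\}}|\le\epsilon,\qquad 0\le j\le m.\tag{3}$$
The map $w=(1+z)/(1-z)$ sends the unit circle to $\operatorname{Re}w=0$, the circle $|z-1+\mu|=\mu$ to $\operatorname{Re}w=1/\kappa$, and $0$ to $1$. Since $\epsilon^{1-\kappa}W^\kappa=1$, the three-lines theorem gives
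$$|f(0)|\le\|f\|^{1-\kappa}\|\Phi f\|^\kappa\le\epsilon\|f\|+W\|\Phi f\|$$
for every real polynomial $f$ of degree at most $m$. The right side is the support function, at $(f_j)_j$, of the compact convex set of vectors $(\mathbf E\,g(\mathrm{Bin}(j,\mu))+e_j)_j$ with $|g|\le W$ and $|e_j|\le\epsilon$. This set therefore contains $(1,0,\dots,0)$, which proves (3).

Let $X_b(y)=Z(y|b)/Q(y)$ when this ratio is at most $M$, and $X_b(y)=0$ otherwise. Draw $y_1,\dots,y_K$ independently from $Q$. Let $\varphi$ be either the constant $1$ or one of the functions $y\mapsto g(|a\cap y|)/W$. Both the absolute value and the second moment of $X_b\varphi$ are at most $M$. By Bernstein's inequality, its sample mean differs from its mean by more than $\delta$ with probability at most $2e^{-K\delta^2/(4M)}\le2e^{-4m}$.

There are at most $2^m(2^m+1)$ pairs $(b,\varphi)$. Using (2), we can therefore fix a sample for which every pair satisfies
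$$\Big|\frac1K\sum_sX_b(y_s)\varphi(y_s)-\sum_yZ(y|b)\varphi(y)\Big|\le2\delta.$$
Let $H(s|b)$ be proportional to $X_b(y_s)$, and put $G(a,s)=g(|a\cap y_s|)$. By the case $\varphi=1$, normalization adds an error of at most $2\delta$. Thus
$$\Big|\sum_sH(s|b)G(a,s)-r(a,b)\Big|\le4\delta W+\epsilon=5\epsilon.\tag{4}$$
If $Hq=Hq'$, then (4) gives $|r(a,q)-r(a,q')|\le10\epsilon$ for every $a$. This bounds the gap. For the regret, P1 plays as follows.

> **Algorithm 1: Exponential Weights on Estimated Rewards**
>
> For $t=1,\dots,T$:
> 1. Draw $a_t$ with probability proportional to $\exp\big(W^{-1}\sqrt{2\ln|\mathcal A|/T}\,\sum_{i<t}G(a,s_i)\big)$.
> 2. Play $a_t$ and observe $s_t$.

The expected total regret for the rewards $G(a,s_t)$ is at most $W\sqrt{2T\ln|\mathcal A|}$ [16, Theorem 2.2]. By Hoeffding's lemma, the same quantity bounds the expected maximum over $a$ of the martingales $\sum_t\big(\sum_sH(s|b_t)G(a,s)-G(a,s_t)\big)$. Together with (4) and $|\mathcal A|\le2^m$, this bounds the average regret by $10\epsilon+3W\sqrt{m/T}\le13\epsilon$. □

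*Proof of the upper bounds in Theorem 1.* Choose $\mu\le1/2$ with $C(\mu)<\rho$ and $\kappa/2\ge\alpha(\rho)-\eta$. If $\rho>\log_2(5/4)$, take $\mu=1/2$. Put $\epsilon=(m/T)^{\kappa/2}$, so that $\delta=\sqrt{m/T}$. We may assume $\epsilon<1/2$.

Let $Q$ report each link independently with probability $\beta\mu$, with $\beta$ as in (1). Under $Z(\cdot|b)$, the variable $\log_2(Z(y|b)/Q(y))$ is a sum of $m$ independent bounded terms, each of mean $C(\mu)$. Take $M=2^{m(C(\mu)+\rho)/2}$. By Hoeffding's inequality, the left side of (2) is exponentially small in $m$, uniformly in $b$. For small $\gamma$ and large $m$, condition (2) holds and $K=\lceil16MT\rceil\le2^{\rho m}$. Proposition 1 applies. □

### 3.2 Arbitrary routers

Let $\mathcal N_N$ be the network with $n=\lfloor(m-1)/N\rfloor$ hops in series, each made of $N$ parallel links, and one bypass link from source to destination. Any remaining links lie on no route and are kept down. The routes are the bypass and the elements of $[N]^n$.

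**Lemma 1.** *For $m\ge3$ and every $k$, we have $R(m,k,T)\ge\frac12(1+3T/n)^{-1/2}$, where $n=\lfloor(m-1)/2\rfloor$.*

*Proof.* In $\mathcal N_2$, let P2 bring down the bypass and one of the $2n$ hop links, chosen uniformly and independently at each stage. P1's expected reward is at most $1/2$. The best route earns $1/2+\sum_i|Y_i|/(2T)$, where $Y_i$ is the difference between the two failure counts in hop $i$. With $v=T/n$, we have $\mathbf EY_i^2=v$ and $\mathbf EY_i^4\le v+3v^2$. Hölder's inequality gives $\mathbf E|Y_i|\ge v/\sqrt{1+3v}$. □

This settles the lower bounds for $\rho\ge\log_2(5/4)$. For smaller $\rho$, fix an integer $1\le d<N/2$, and let $\Omega$ be the family of $d$-subsets of $[N]$. We identify $\Omega^n$ with the states in which the bypass and exactly $d$ links of each hop are down. The next lemma is Le Cam's two-point method.

**Lemma 2.** *Let $a\in[N]^n$, let $B$ be a distribution on $\Omega^n$, and let $\Delta$ be a signed measure of total mass zero with $|\Delta|\le B$. Put*
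$$\theta=|r(a,\Delta)|,\qquad\chi=\sum_s\frac{(H\Delta)(s)^2}{(HB)(s)}.$$
*If $T\chi\le1$, every strategy of P1 has regret at least $\theta/32$ against some stationary opponent. If $\chi=0$, the gap of $H$ is at least $\theta/4$.*

*Proof.* Assume $r(a,\Delta)=\theta$. Let $B'$ be the point mass on the state in which only the links of $a$ are up. Let $B''$ be the point mass on the state in which only the bypass is up. Define
$$q_\pm=\tfrac14(B\pm\Delta)+x'B'+xB'',\qquad x+x'=\tfrac34,\quad x-x'=\tfrac14r(a,B).$$
Under $q_\pm$ the bypass earns $x\ge3/8$, route $a$ earns $x\pm\theta/4$, and every other route earns at most $1/4$. Hence the one-stage regrets of any route under $q_+$ and $q_-$ sum to at least $\theta/4$.

The inequality $\sqrt{1-v^2}\ge1-v^2$ gives $\sum_s\sqrt{Hq_+(s)Hq_-(s)}\ge1-\chi/4$. The corresponding sum for signal histories of length at most $T$ is at least $3/4$. By Cauchy–Schwarz, the pointwise minimum of the two history distributions has mass at least $\frac12(3/4)^2>1/4$. So at every stage the two expected regrets sum to at least $\theta/16$. The first claim follows, since $\mathbf E\,r^*_{BE}(q_T)\ge r^*_{BE}(q_\pm)$ by convexity.

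If $\chi=0$, then $Hq_+=Hq_-$, and $r^*(q_+)\le r^*_{BE}(q_-)=r^*_{BE}(q_+)-\theta/4$. □

As in Razborov's method [11], we average over routes and describe a state by the number of failures on the route. Let $q_{a,j}$ be uniform on the states in $\Omega^n$ in which exactly $j$ links of $a$ are down. For a polynomial $f$ of degree at most $n$, put
$$q_a[f]=\sum_jf_jq_{a,j},\qquad P[f](a,s)=(Hq_a[f])(s).$$
The measure $q_a[f]$ has total mass $f(1)$, and $r(a,q_a[f])=f(0)$. For $\tau\in\mathbb C$, let
$$\phi_\tau=P[(1-\tau+\tau z)^n].$$
When $0\le\tau\le1$, this is the signal distribution if the links of $a$ fail independently with probability $\tau$.

For a function $u$ on $\Omega$ and $i\in[N]$, let $u_0(i)$ and $u_1(i)$ be the averages of $u$ over the sets that omit and contain $i$, respectively. By symmetry, $\mathbf Eu_0=\mathbf Eu_1=\mathbf Eu$. Writing $L_\tau u=(1-\tau)u_0+\tau u_1$ and $H_s=H(s|\cdot)$, we have
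$$\phi_\tau(\cdot,s)=L_\tau^{\otimes n}H_s.\tag{5}$$
For $0\le\sigma<1$, put $\|v\|_\sigma^2=\mathbf E_a\sum_s|v(a,s)|^2/\phi_\sigma(a,s)$.

**Proposition 2.** *Let $\mu\le1/2$ and $0<\rho<C(\mu)$. There are $N$ and $d$ with the following property. For every $\xi>0$ there is $\bar\sigma>0$ such that, for all large $m$, every $\rho m$-bit router on $\mathcal N_N$ satisfies*
$$\|\phi_{\zeta\sigma}\|_\sigma^2\le\exp\big(n\sigma(\mu|\zeta-1|^2+\xi)\big)\qquad(0<\sigma\le\bar\sigma,\ \zeta\in\mathbb C,\ |\zeta|\le2).$$

*Proof.* See the Appendix.

If the links of $a$ were observed through a Z-channel, the left side would be $\big(1+\mu\sigma|\zeta-1|^2/(1-\mu\sigma)\big)^n$. So the proposition says that no router of smaller rate is appreciably more informative than the Z-channel in this respect.

*Proof of the lower bound in Theorem 1.* Let $\rho<\log_2(5/4)$. Fix $\mu\le1/2$ with $C(\mu)>\rho$, and take $N,d$ from Proposition 2. Fix $0<\eta'<1/4$ and any $\rho m$-bit router.

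*Step 1: comparison with the Z-channel.* Put $g_y=P[((z-1+\mu)/\mu)^y]$. By linearity,
$$P[f]=\sum_y(\Phi f)_y\,g_y.\tag{6}$$
For $\tau=x/(\mu(1+x))$, this gives
$$(1+x)^n\phi_\tau=\sum_y\binom nyx^yg_y.$$
Fix $y\ge1$ with $\nu=y/n$ small, and put $\sigma_y=\nu/\mu$. On the circle $|x|=\nu$, the ratio $\zeta=\tau/\sigma_y$ satisfies $|\zeta|\le2$ and
$$|\zeta-1|^2=2-2\operatorname{Re}x/\nu+O(\nu).$$
Also $|1+x|^n\le\exp(n\operatorname{Re}x+n\nu^2/2)$. When we apply Proposition 2, the terms in $\operatorname{Re}x$ cancel. Cauchy's estimate therefore yields
$$\binom ny\nu^y\|g_y\|_{\sigma_y}\le\exp\big(y(1+\xi/(2\mu)+O(\nu))\big).$$
By Stirling's bound, $\binom ny\nu^y\ge(1-\nu)^ye^{y-1}/\sqrt y$. So for every $\xi>0$ there is $\gamma_1>0$, independent of $m$ and of the router, such that
$$\|g_y\|_{\sigma_y}\le e\sqrt y\,e^{\xi y/\mu}\qquad(1\le y\le\gamma_1n).\tag{7}$$
For $y=0$ we have $g_0=\phi_0$, and $\|g_0\|_{\sigma_0}=1$ with $\sigma_0=0$.

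*Step 2: a polynomial that the Z-channel hides.* For $0<c<1$, the function $F(z)=\exp(-\frac{1+cz}{1-cz})$ is analytic near the closed unit disk. It has modulus less than $1$ there, and $F(0)=1/e$. For $|z|\le1$, the point $c(1-\mu+\mu z)$ lies in the disk with diameter $[c(1-2\mu),1]$. Hence
$$-\ln|F(1-\mu+\mu z)|\ge\frac{1+c(1-2\mu)}{1-c(1-2\mu)},$$
and the right side tends to $1/\kappa$ as $c\to1$. Take $c$ close to $1$ and truncate the Taylor series far enough out. This gives a real polynomial $U$, of some degree $D_0\ge1$, such that on the unit disk
$$U(0)=1/e,\qquad|U|\le1,\qquad|\Phi U|\le e^{-1/\kappa+\eta'}.$$

For an integer $\ell$, put $D=D_0\ell+1$ and $f=(1-z)U^\ell/(2D+2)$. By Cauchy's estimates,
$$f(1)=0,\quad f(0)=\frac{e^{-\ell}}{2D+2},\quad|f_j|\le\frac1{D+1},\quad\|\Phi f\|\le e^{-(1/\kappa-\eta')\ell}.$$

*Step 3: the two opponents.* Take $\xi=\eta'\mu/D_0$ in (7), and suppose that $D\le\gamma_1n$. Define
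$$\Delta_a=\tfrac12q_a[f],\qquad B_a=\frac1{2D+2}\sum_{y=0}^D\Big(q_{a,y}+q_a[(1-\sigma_y+\sigma_yz)^n]\Big).$$
Then $|\Delta_a|\le B_a$, and $HB_a\ge\phi_{\sigma_y}(a,\cdot)/(2D+2)$ for every $y\le D$. Let $\chi_a$ be the quantity in Lemma 2. Apply the triangle inequality to (6), in the Euclidean norm with weights $1/(HB_a)(s)$. For large $\ell$, (7) gives
$$(\mathbf E_a\chi_a)^{1/2}\le\sqrt{2D+2}\ \|\Phi f\|\max_{y\le D}\|g_y\|_{\sigma_y}\le e^{-(1/\kappa-3\eta')\ell}.$$

Choose $\ell=\lceil\ln T/(2/\kappa-6\eta')\rceil$. It is large because $T\ge m$. The condition $D\le\gamma_1n$ holds when $T\le e^{\gamma m}$ and $\gamma$ is small. Some route then has $T\chi_a\le1$, and Lemma 2 gives regret at least
$$f(0)/64=T^{-1/(2/\kappa-6\eta')-o(1)}.$$
The theorem follows by choosing $C(\mu)$ close enough to $\rho$ and $\eta'$ small enough. □

### 3.3 An Example

The obvious way to spend $\rho m$ bits is to reveal the states of a random $\rho$-fraction of the links, chosen by coins shared with the sender. This is the erasure channel of [7], whose exponent is $\rho/(2-2\rho)$ for $\rho\le1/2$. The table compares it with the optimum.

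| Bits per link $\rho$ | $0.145$ | $0.199$ | $0.246$ | $0.322$ |
|---|---|---|---|---|
| Report probability $\mu$ | $1/4$ | $1/3$ | $2/5$ | $1/2$ |
| Optimal exponent $\alpha(\rho)$ | $1/6$ | $1/4$ | $1/3$ | $1/2$ |
| Erasure exponent | $0.085$ | $0.124$ | $0.163$ | $0.237$ |

Fresh shared coins at each stage cannot improve on $\alpha(\rho)$. The measures $\Delta_a$ and $B_a$ do not depend on the router, so the bound on $\mathbf E_a\chi_a$ can be averaged over the coins.

## 4 The General Case

We now allow $k$ to be much smaller than $m$.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ and $c_3\ge1$ such that the following holds for $\epsilon=2^{-\Lambda}$ and $1/c_1\le\Lambda\le c_1m$.*

1. *If $k\le c_2\sqrt{m\Lambda}$, then $\Gamma(m,k)>\epsilon$ and $T^*(m,k,\epsilon)=\infty$.*
2. *If $c_3\sqrt{m\Lambda}\le k\le m$, then $\Gamma(m,k)\le\epsilon$ and*
$$\log T^*(m,k,\epsilon)=\Theta(\log m+m\Lambda/k).$$

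Proposition 2 is not uniform as $\rho\to0$, so we need an inequality without an error term. From now on $N=3$ and $d=1$, and we identify $\Omega$ with $[3]$.

**Lemma 3.** *If $1<p\le2$ and $|\tau|\le(p-1)/400$, then $\mathbf E|L_\tau u|^p\le\mathbf E|u|^p$ for every $u:[3]\to\mathbb C$.*

*Proof.* Normalize so that $\max|u|=1$, and write $u=\bar u+v$ with $\bar u=\mathbf Eu$. Then $L_\tau u=\bar u+\frac{3\tau-1}2v$. Let $\psi(w)=|w|^p$. The function $\psi(w)-\frac{p-1}2|w|^2$ is convex on the unit disk, and the values of $L_0u$ are the three midpoints of the values of $u$. Therefore
$$\mathbf E\psi(L_0u)\le\mathbf E\psi(u)-\tfrac38(p-1)\mathbf E|v|^2.$$

Let $V=\max|v|\le2$. We claim that $|\nabla\psi(w)-\nabla\psi(\bar u)|\le32V$ whenever $|w-\bar u|\le V$. If $V\le1/4$, the segment from $\bar u$ to $w$ stays in $\{|w|\ge1/2\}$, where the Hessian has norm at most $4$. Otherwise, the two gradients have norms at most $6$ and $2$.

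Now differentiate $\mathbf E\psi(L_{t\tau}u)$ for $0\le t\le1$. Since $\mathbf Ev=0$, we may subtract $\nabla\psi(\bar u)$ from the gradient. The derivative is thus at most $48|\tau|V^2\le144|\tau|\,\mathbf E|v|^2$, and $144/400<3/8$. □

**Lemma 4.** *Let $\ell\ge1$ and $t\ge2$ be integers with $\ell t^2+kt\le n/12000$. For every $k$-bit router there are a route $a\in[3]^n$ and a signed measure $\Delta$ on $\Omega^n$, of total mass zero, with*
$$\|\Delta\|_1\le1,\qquad r(a,\Delta)\ge18^{-\ell},\qquad\|H\Delta\|_1\le2^{-\ell t}.$$

*Proof.* Since $0\le H_s\le1$ and $\sum_sH_s=1$, Hölder's inequality gives
$$\sum_s(\mathbf EH_s^p)^{1/p}\le\sum_s(\mathbf EH_s)^{1/p}\le2^{k(p-1)}\qquad(p\ge1).\tag{8}$$
Apply Lemma 3 to each coordinate in (5), with $p=1+400|\tau|$. This gives $\mathbf E_a\sum_s|\phi_\tau|\le e^{400k|\tau|}$ for $|\tau|\le1/400$. We have $\phi_\tau=\sum_y\binom ny\tau^yP[(z-1)^y]$. Cauchy's estimate on the circle $|\tau|=y/(400(k+y))$ therefore gives
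$$\mathbf E_a\sum_s\big|P[(z-1)^y]\big|\le\big(400e(k+y)/n\big)^y.\tag{9}$$

We use Špalek's polynomial [17]. Let $X=\{0,2\}\cup\{1,4,\dots,t^2\}$, and let $U=\sum_{x\in X}U_xz^x$, with $U_x$ proportional to $1/\prod_{x'\in X\setminus\{x\}}(x-x')$. Normalize so that $\|U\|=1$ and $U_0>0$. The coefficients form a divided difference, so $U$ vanishes to order at least $t$ at $1$. Moreover,
$$\frac{|U_{i^2}|}{U_0}=\frac4{|i^2-2|}\cdot\frac{(t!)^2}{(t-i)!\,(t+i)!}\le\frac4{|i^2-2|}\qquad(1\le i\le t).$$
These ratios sum to at most $8$. Since $U(1)=0$, we get $|U_2|\le9U_0$, and hence $U_0\ge1/18$.

Let $f=U^\ell$, which has degree $D=\ell t^2$ and $\|f\|\le1$. Expand $f$ in powers of $z-1$. The $y$th coefficient vanishes for $y<\ell t$, and otherwise has modulus at most $\binom Dy\le(eD/y)^y$. By (9),
$$\mathbf E_a\sum_s|P[f]|\le\sum_{y\ge\ell t}\Big(\frac{400e^2(\ell t^2+kt)}n\Big)^y\le\sum_{y\ge\ell t}4^{-y}\le2^{-\ell t}.$$
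Take $\Delta=q_a[f]$ for a suitable $a$. □

*Proof of Theorem 2.* For the upper bounds, apply Proposition 1 with $\mu=k/(4m)$ and accuracy $\epsilon/13$. Let $Q$ report each link independently with probability $\mu$. Then $Z(y|b)/Q(y)\le(1-\mu)^{-m}\le2^{k/2}$, so (2) holds with $M=2^{k/2}$. Also
$$\log_2(1/\delta^2)\le(8m/k)\log_2(13/\epsilon).$$
For large $c_3$ we get $K\le2^k$. Hence $\Gamma\le\epsilon$ and $T^*\le\lceil m/\delta^2\rceil$.

For the lower bounds, put $\ell=\lfloor\Lambda/10\rfloor$, so that $18^{-\ell}\ge\sqrt\epsilon$, and let $c=10^{-6}$. Taking $c_1$ small ensures that $m$ and $\Lambda$ are large and that $\sqrt\epsilon/128>\epsilon$.

In part 2, Lemma 1 gives $\log T^*=\Omega(\log m+\Lambda)$. This suffices if $t=\lfloor cm/k\rfloor$ is less than $2$. Otherwise $\ell t^2+kt\le2cm$, and Lemma 4 applies. Use Lemma 2 with $B=|\Delta|/\|\Delta\|_1$. Since $\chi\le\|H\Delta\|_1$, the regret is at least $\sqrt\epsilon/32$ for all $T\le2^{\ell t}$. Finally, $\ell t=\Omega(m\Lambda/k)$.

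In part 1, take $t=\lfloor c\sqrt{m/\Lambda}\rfloor$. For small $c_1$ and $c_2$,
$$t\ge2,\qquad\ell t\ge k+\Lambda,\qquad\ell t^2+(k+1)t\le3cm.$$
Among the vectors $H(\cdot|b)$, $b\in\Omega^n$, choose a basis of their span with maximal volume. Let it be indexed by $b_1,\dots,b_J$, where $J\le2^k$. By Cramer's rule,
$$H(\cdot|b)=\sum_i\lambda_i(b)H(\cdot|b_i),\qquad|\lambda_i(b)|\le1.$$
Thus $H'((i,\pm)|b)=(1\pm\lambda_i(b))/(2J)$ defines a $(k+1)$-bit router on $\Omega^n$. Apply Lemma 4 to $H'$. With $\lambda_i$ extended linearly, the resulting $\Delta$ satisfies
$$\sum_i|\lambda_i(\Delta)|=J\|H'\Delta\|_1\le2^{k-\ell t}\le\epsilon.$$
Subtract mass $\lambda_i(\Delta)$ at each $b_i$, and call the result $\Delta'$. Then $H\Delta'=0$, so $\Delta'$ has total mass zero. Also $\|\Delta'\|_1\le2$ and $r(a,\Delta')\ge\sqrt\epsilon/2$. Lemma 2, applied to $\Delta'/2$ and $B=|\Delta'|/\|\Delta'\|_1$, shows that the gap and the regret at every horizon are at least $\sqrt\epsilon/128$. □

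*Remark 1.* Random signals are essential. If $H$ is deterministic, then $\sum_i|\lambda_i(\Delta)|=\|H\Delta\|_1$, so the factor $2^k$ in the last argument disappears. Applying Lemma 4 to $H$ with $\ell=1$ and $t=6$ gives a gap of at least $1/288$ whenever $36+6k\le n/12000$. A small constant gap therefore requires $\Omega(m)$ deterministic bits, whereas $O(\sqrt m)$ randomized bits suffice.

We leave open what happens when P1 also observes whether her packet arrived, or may affect the signals in some other way. Lemma 2 uses the fact that her choice of route has no effect on what she sees.

## A Proof of Proposition 2

We prove a norm inequality for one hop and apply it to each hop in turn. This general plan comes from hypercontractivity [18] and its use in one-way communication [19]. For $0\le j\le d$, let
$$I_j=\ln\frac{\binom Nj}{\binom dj}=\sum_{i<j}\ln\frac{N-i}{d-i}.$$
The sets in $\Omega$ that contain $j$ prescribed links form a fraction $e^{-I_j}$ of $\Omega$. Define
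$$A(\zeta,\lambda)=\max_{0\le j\le d}\big\{|\zeta-1|^2j/d-\lambda I_j\big\}\ \ge\ 0.$$

**Lemma 5.** *Fix $1\le d<N/2$ and $\bar\lambda,\xi>0$. There is $\bar\sigma>0$ such that the following holds for $0<\sigma\le\bar\sigma$, $|\zeta|\le2$, $0\le\lambda\le\bar\lambda$ and $p=1+\lambda\sigma$. For all $u:\Omega\to\mathbb C$ and $h:\Omega\to(0,\infty)$,*
$$\mathbf E\Big(\frac{|L_{\zeta\sigma}u|^2}{L_\sigma h}\Big)^p\le e^{\sigma(A(\zeta,\lambda)+\lambda\ln2+\xi)}\ \mathbf E\Big(\frac{|u|^2}h\Big)^p.$$

*Proof.* Suppose there is a sequence of counterexamples with $\sigma\to0$. We suppress its index. Write
$$w=|u|^2/h,\qquad F=|L_{\zeta\sigma}u|^2/L_\sigma h.$$
By homogeneity we may assume $\mathbf Eh=\mathbf Ew=1$. Then $x=\sqrt h$ and $y=u/\sqrt h$ are unit vectors in $L^2(\Omega)$. Along a subsequence, $(\zeta,\lambda,x,y)$ converges to some $(\zeta^*,\lambda^*,x^*,y^*)$. Put $w^*=|y^*|^2$.

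Cauchy–Schwarz gives $|u_0|^2\le w_0h_0$ and $|u_1|^2\le w_1h_1$. A further application gives
$$F\le\frac{|1-\zeta\sigma|^2}{1-\sigma}\,\frac{|u_0|^2}{h_0}+\sigma|\zeta|^2w_1.\tag{10}$$
We have $h_0,w_0\le N/(N-d)<2$ and $w_1\le N/d$. So eventually $F\le2$, and $\mathbf EF^p\le2^{\lambda\sigma}\mathbf EF$. Jensen's inequality under the density $w$ gives $\mathbf Ew^p\ge\exp(\lambda\sigma\mathbf E[w\ln w])$. The assumed violation therefore implies
$$\ln\mathbf EF>\sigma\big(A(\zeta,\lambda)+\lambda\mathbf E[w\ln w]+\xi\big)>0.\tag{11}$$

We first show that $u$, $h$ and $w$ may be assumed to have the same limit. By (10), $F\le|u_0|^2/h_0+O(\sigma)$. By (11), $\mathbf EF>1=\mathbf Ew_0$. Hence the nonnegative quantity $w_0(i)-|u_0(i)|^2/h_0(i)$ tends to zero for every $i$, and so does $w_0(i)h_0(i)-|u_0(i)|^2$.

In the limit, Cauchy–Schwarz thus holds with equality on the sets that omit $i$. This means that $x^*(b)y^*(b')=x^*(b')y^*(b)$ whenever $i\notin b\cup b'$. Because $2d<N$, every pair $b,b'$ omits a common link. So $y^*$ is a unimodular multiple of $x^*$. After multiplying $u$ by a constant of modulus one, all of $u$, $h$ and $w$ tend to $w^*$.

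Let $S=\{i:w_0^*(i)=0\}$ and $j=|S|$. Every set in the support of $w^*$ contains $S$. It follows that
$$j\le d,\qquad\mathbf E[w^*\ln w^*]\ge I_j,\qquad w_1^*=N/d\ \text{ on } S.$$
On $S$, inequality (10) gives
$$F\le w_0+\sigma|\zeta^*|^2w_1^*+o(\sigma).$$
Off $S$, the denominator of $F$ stays away from zero, and a first-order expansion gives
$$F=\frac{|u_0+\zeta\sigma(u_1-u_0)|^2}{h_0+\sigma(h_1-h_0)}=\frac{|u_0|^2}{h_0}+\sigma(2\operatorname{Re}\zeta^*-1)(w_1^*-w_0^*)+o(\sigma).$$
Since $|\zeta|^2=2\operatorname{Re}\zeta-1+|\zeta-1|^2$, both cases satisfy
$$F\le w_0+\sigma(2\operatorname{Re}\zeta^*-1)(w_1^*-w_0^*)+\sigma|\zeta^*-1|^2\frac Nd\,1_S+o(\sigma).$$
The second term has mean zero, so $\mathbf EF\le1+\sigma|\zeta^*-1|^2j/d+o(\sigma)$. Dividing (11) by $\sigma$ and passing to the limit yields
$$|\zeta^*-1|^2j/d\ge A(\zeta^*,\lambda^*)+\lambda^*I_j+\xi.$$
This contradicts the definition of $A$. □

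We can now choose the network. With $\beta<1/2$ as in (1), let $d=\lfloor\beta N\rfloor$ and $j_0=\lfloor\mu d\rfloor$. By Stirling's formula,
$$\lim_{N\to\infty}\frac{I_{j_0}}{N\ln2}=h_2(\beta\mu)-\beta h_2(\mu)=C(\mu)>\rho.$$
Fix $N$ with $I_{j_0}>(\rho N+1)\ln2$. Since $m\le N(n+1)$, for all large $m$ the number of bits $k=\rho m$ satisfies
$$(k/n+1)\ln2\le I_{j_0}.\tag{12}$$

The sequence $I_j$ is convex and strictly increasing. So with $\lambda_0=1/(d(I_{j_0+1}-I_{j_0}))$, every $j$ satisfies
$$j/d-\lambda_0I_j\le j_0/d-\lambda_0I_{j_0}\le\mu-\lambda_0I_{j_0}.$$
Given $\zeta$, take $\lambda=\lambda_0|\zeta-1|^2\le9\lambda_0$. Then
$$A(\zeta,\lambda)\le\mu|\zeta-1|^2-\lambda I_{j_0}.\tag{13}$$

Discard the signals that never occur on $\Omega^n$. For each remaining signal, start with $u=H_s$ and $h=H_s+\delta$, where $\delta>0$. Apply Lemma 5, with $\bar\lambda=9\lambda_0$, to the $n$ coordinates in turn, holding the others fixed. The denominator remains positive at every step. Letting $\delta\to0$, and using (5) and Jensen's inequality, we obtain
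$$\mathbf E_a\frac{|\phi_{\zeta\sigma}(a,s)|^2}{\phi_\sigma(a,s)}\le e^{n\sigma(A(\zeta,\lambda)+\lambda\ln2+\xi)}(\mathbf EH_s^p)^{1/p}.$$
Sum over $s$ using (8), which holds for all $N$ and $d$. By (12) and (13),
$$\ln\|\phi_{\zeta\sigma}\|_\sigma^2\le n\sigma\big(A(\zeta,\lambda)+\lambda(1+k/n)\ln2+\xi\big)\le n\sigma\big(\mu|\zeta-1|^2+\xi\big).\qquad\square$$
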